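# How Many Semidefinite Cuts of a Given Order Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cutting plane method can replace an $n\times n$ constraint $S(y)\succeq0$ in $k$ variables by $s\times s$ cuts $D^TS(y)D\succeq0$. We ask how many such cuts enforce the constraint to accuracy $\epsilon$ on a box, for fixed data with the constant trace property and $\epsilon\to0$. For linear cuts the answer is $\Theta(\epsilon^{-\rho/2})$, where $k-1-\rho$ is the least dimension of face that a random eigenvector cut defines with positive probability. For cuts of order $s$, we show that $O(\epsilon^{-\gamma/2})$ always suffice, where $\gamma=\gamma(\rho,s)$ solves a lattice point problem. Our main result is that this bound is sharp, up to a power of $\log(1/\epsilon)$, for generic data with $n\ge s(k+1)$. The cuts that attain it combine eigenvectors computed at different points. For the same data, cuts built from $s$ eigenvectors of a single nonscalar slack matrix save only a constant factor over linear cuts.

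**Keywords:** Semidefinite programming, nonpolyhedral cutting planes, tangent space, log canonical threshold.

## 1 Introduction

Cutting plane methods for semidefinite programming work with outer approximations of the feasible region. One eigenvector of the slack matrix gives a linear cut, and several vectors give a small semidefinite cut. Oskoorouchi and Goffin [19] and Ahmadi, Dash and Hall [1] take these vectors from one iterate. The spectral bundle method [12] and the subspace method of Sirković and Kressner [21] collect them from several points.

Krishnan and Mitchell [16] measure a linear cut by the dimension of the tangent space that it defines. They note that one large semidefinite cut describes the cone of tangents exactly, and that a smaller block is cheaper but less accurate. They close by asking for cuts that jointly approximate this cone well. In this paper we ask for the rate of exchange: *how many cuts of order $s$ replace one large constraint, and what does the dimension of the tangent space say about this number?*

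The problem is formalized in §2, where we define an integer $\rho$ that measures the codimension of the tangent space. The answer involves

$$\gamma(\rho,s)=\min\Big\{\sum_{i=1}^\rho w_i\ :\ w\ge0,\ \ \#\{\alpha\in\mathbb Z_+^\rho: w^T\alpha<1\}\le s\Big\}.\tag{1}$$

In §3 we construct $O(\epsilon^{-\gamma(\rho,s)/2})$ cuts with accuracy $\epsilon$, and show that this is optimal for every instance when $s=1$. A volume estimate in §4 leads to the main result, theorem 6 in §5: the exponent $\gamma(\rho,s)/2$ is exact for generic data with $n\ge s(k+1)$. For example, on such data second-order cone cuts ($s=2$) lower the exponent from $(k-1)/2$ to exactly $(2k-3)/4$. We show in §6 that this gain is lost if each cut uses the eigenvectors of only one matrix. Examples are given in §7.

The classical bound for linear cuts is $O(\epsilon^{-(k-1)/2})$ [5, 9], and Kamenev [14] relates faster rates for nonsmooth planar bodies to the size of the set of extreme points. Small semidefinite constraints are studied by Blekherman et al. [2] and by Song and Parrilo [22], the latter extending Fawzi [10]. Those results concern the whole semidefinite cone as $n$ grows, and [22] points out that cuts adapted to the data might do better.

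Our problem is also related to the nonlinear widths of Temlyakov [23]. The construction in §3 adapts the anisotropic piecewise polynomials used for such widths by Bonito et al. [4]. Approximation by tangent planes, as in [17], corresponds to $s=\rho+1$. Our main contribution is the matching lower bound for every $s$, for which we know no precedent. It rests on results about singularity exponents in [7, 8, 13].

Our bounds count constraints that work throughout a box and use no auxiliary variables. They are not iteration bounds for a single objective function.

**Notation:** Vector norms are Euclidean, and $A^+$ is the pseudoinverse of $A$. The letters $c$ and $K$ denote positive constants that may change from line to line. These constants, and those in $O$, $\Omega$ and $\Theta$, may depend on the data, the box and $s$, but not on the cuts or on the small parameters $\epsilon$ and $\delta$. We use the standard facts on semialgebraic sets, choice and dimension in [3].

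## 2 Measuring a set of cutting planes

Let $C,A_1,\dots,A_k$ be symmetric $n\times n$ matrices. The dual slack matrix and feasible region are

$$S(y)=C-\mathcal A^Ty=C-\sum_{i=1}^ky_iA_i,\qquad Y=\{y:S(y)\succeq0\}.$$

Throughout, we assume the constant trace property in the form used in [16].

**Assumption 1** *There is a vector $\hat y$ with $\mathcal A^T\hat y=I$.*

For $1\le s\le n$, a *cut of order $s$* is a constraint $D^TS(y)D\succeq0$, where $D$ has $s$ orthonormal columns. We identify the cut with the range $V$ of $D$. Enlarging $V$ strengthens the cut, so subspaces of dimension less than $s$ may also be used. Put

$$f(y)=\lambda_{\min}(S(y)),\qquad f_V(y)=\lambda_{\min}(D^TS(y)D)\ge f(y).$$

A *minimum eigenvector* at $y$ is a unit eigenvector of $S(y)$ for $f(y)$. Fix a nonempty bounded open box $B\subset\mathbb R^k$.

**Definition 1** *A finite set of cuts is $\epsilon$-accurate if $\min_Vf_V\le f+\epsilon$ on $B$. The least size of an $\epsilon$-accurate set of cuts of order $s$ is denoted $N_s(\epsilon)$.*

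Subtracting $t\hat y$ from $y$ adds $t$ to $f$ and to every $f_V$. Thus a set is $\epsilon$-accurate exactly when every $y\in B+\mathbb R\hat y$ that satisfies the cuts has $y-\epsilon\hat y\in Y$.

Let $B_0$ consist of the points of $B$ near which the smallest eigenvalue has constant multiplicity. This set is open, dense and semialgebraic, so it has full measure. On $B_0$, both $f$ and the projector onto its eigenspace are analytic. Define

$$\rho=\max_{y\in B_0}\operatorname{rank}\nabla^2f(y).$$

**Lemma 1** *Let $u$ be a minimum eigenvector at $y\in B_0$. Then:*

1. *$u^TS(z)u=f(y)+\nabla f(y)^T(z-y)$ for all $z$.*
2. *The nullspace of $\nabla^2f(y)$ is $\{h:(\mathcal A^Th)u\in\mathbb Ru\}$.*
3. *The face $F=\{z\in Y:u^TS(z)u=0\}$ has dimension $k-1-\operatorname{rank}\nabla^2f(y)$.*

**Proof:** The affine function $u^TS(z)u$ majorizes $f$ and equals it at $y$, which gives part 1.

Extend $u$ to an analytic minimum eigenvector along $y+th$. Differentiation gives $f'=u^TS'u$ and

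$$(S-fI)u'=-(S'-f'I)u,\qquad f''=-2u'^T(S-fI)u'.$$

So $f''=0$ if and only if $S'u=f'u$. The Hessian is negative semidefinite, and part 2 follows.

The point $\check y=y+f(y)\hat y$ lies in $F$, and $f$ has the same gradient and Hessian there as at $y$. Let $H=\{h:\nabla f(y)^Th=0,\ \nabla^2f(y)h=0\}$. Since $f$ vanishes on the convex set $F$, we have $F\subseteq\check y+H$. Conversely, let $h\in H$. The calculation above applies to every minimum eigenvector, so $\mathcal A^Th$ annihilates the nullspace of $S(\check y)$. Hence $\check y+th\in F$ for small $|t|$. Finally, $\nabla^2f(y)\hat y=0$ and $\nabla f(y)^T\hat y=-1$, so $H$ has the stated dimension. $\square$

Thus $\tau=k-1-\rho$ is the least dimension of face that the eigenvector oracle produces with positive probability at a uniformly random point of $B$.

This setting includes the cone of tangents. If the orthonormal columns of $Q_2$ span the nullspace of the slack matrix at a boundary point, that cone is $\{d:Q_2^T(\mathcal A^Td)Q_2\preceq0\}$ [16, theorem 11]. It is the region $Y$ for the data $C=0$ and $Q_2^TA_iQ_2$, and we take $B=(-1,1)^k$. The face $F$ is then the tangent space defined by the cut in the sense of [16], and the random cut is the one proposed after theorem 15 there.

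The error of a cut is governed by its distance from a minimum eigenvector.

**Lemma 2** *Let $y\in B$. Every minimum eigenvector $u$ at $y$ satisfies $f_V(y)-f(y)\le K\operatorname{dist}(u,V)^2$. If every eigenvalue different from $f(y)$ is at least $f(y)+\theta$, then some minimum eigenvector satisfies $f_V(y)-f(y)\ge\theta\operatorname{dist}(u,V)^2$.*

**Proof:** For the first bound, evaluate $v^T(S(y)-f(y)I)v$ at a unit vector $v\in V$ making the least angle with $u$. The sine of this angle is $\operatorname{dist}(u,V)$. For the second, let $v$ attain $f_V(y)$ and let $u$ be a minimum eigenvector making the least angle with $v$. The same expression is at least $\theta$ times the squared sine of this angle. $\square$

## 3 A good set of constraints

Write $\Lambda(w)=\{\alpha\in\mathbb Z_+^\rho:w^T\alpha<1\}$. This set is closed under decreasing coordinates, and $\#\Lambda(w)\le s$ forces $w_i\ge1/s$ for all $i$. There are finitely many downward closed sets of size at most $s$, so the feasible region of (1) is a finite union of rational polyhedra. The minimum is therefore attained and rational.

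**Lemma 3** *Let $\rho\ge1$. If $s\le\rho+1$ then $\gamma(\rho,s)=\rho-(s-1)/2$. For fixed $\rho$ and $s\to\infty$, we have $\gamma(\rho,s)\sim\rho\,(\rho!\,s)^{-1/\rho}$.*

**Proof:** Let $w$ be feasible and $m_i=\lceil1/w_i\rceil$. Counting points on the axes gives $\sum(m_i-1)\le s-1$, and $w_i\ge1/m_i\ge1-(m_i-1)/2$. So $\gamma\ge\rho-(s-1)/2$. Equality holds with $s-1$ weights equal to $1/2$ and the others equal to $1$.

The unit cubes based at the points of $\Lambda(w)$ cover a simplex of volume $1/(\rho!\prod w_i)$. As in [7], the arithmetic-geometric mean inequality gives $\gamma\ge\rho(\rho!s)^{-1/\rho}$. Equal weights give $\gamma\le\rho/j$ whenever $s\ge\binom{\rho+j-1}{\rho}$, and the two bounds are asymptotically equal. $\square$

Eigenvectors can behave badly near eigenvalue crossings. We avoid this difficulty with the Yomdin–Gromov parametrization.

**Theorem 1** [11, 20] *Fix $m\ge1$ and a semialgebraic family of subsets of a ball in $\mathbb R^d$, each of dimension at most $\rho$. There is a constant $K$ such that each member is the union of the images of at most $K$ maps $(0,1)^\rho\to\mathbb R^d$ of class $C^m$ whose partial derivatives of order at most $m$ are bounded by $K$.*

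**Theorem 2** *If $\rho=0$ then $N_s(\epsilon)$ is bounded. If $\rho\ge1$ then $N_s(\epsilon)=O(\epsilon^{-\gamma(\rho,s)/2})$. Each cut can be chosen as the span of at most $s$ minimum eigenvectors at points of $B_0$.*

**Proof:** The semialgebraic map $y\mapsto(\nabla f(y),f(y)-y^T\nabla f(y))$ has rank at most $\rho$ on $B_0$, so its image has dimension at most $\rho$. For each point of the image, choose semialgebraically a preimage and a minimum eigenvector there. These vectors form a set $U$ of dimension at most $\rho$. By part 1 of lemma 1, $U$ contains a minimum eigenvector for every $y\in B_0$.

Let $\delta=\sqrt\epsilon$. By lemma 2 and continuity, it suffices to find $O(\delta^{-\gamma})$ subspaces such that every point of $U$ is within $O(\delta)$ of one of them. If $\rho=0$ then $U$ is finite and we are done. Otherwise, by theorem 1, it suffices to treat the image of one map $\phi:(0,1)^\rho\to U$ with bounded derivatives up to order $s$.

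Let $w$ be optimal in (1), let $\Lambda=\Lambda(w)$, and let $\mathcal P_\Lambda$ be the span of the monomials with exponents in $\Lambda$. Divide the cube into $O(\delta^{-\gamma})$ cells with sides $1/\lceil\delta^{-w_i}\rceil$. Expand $\phi$ to degree $s-1$ at the center of a cell. The remainder is $O(\delta)$ because $w_i\ge1/s$, and each term with exponent outside $\Lambda$ is also $O(\delta)$. So $\phi=p+O(\delta)$ on the cell, where the components of $p$ lie in $\mathcal P_\Lambda$.

Rescale the cell to $[0,1]^\rho$, which preserves $\mathcal P_\Lambda$. For $\alpha\in\Lambda$, let $t_\alpha$ be the interior point with coordinates $(\alpha_i+1)/(s+1)$. Interpolation at these points is uniquely solvable in $\mathcal P_\Lambda$. Indeed, for $\beta\in\Lambda$, the polynomial

$$\prod_{i=1}^\rho\prod_{j=1}^{\beta_i}\Big(t_i-\frac j{s+1}\Big)$$

is nonzero at $t_\alpha$ exactly when $\alpha\ge\beta$, so the system is triangular. The Lagrange polynomials $L_\alpha$ do not depend on $\delta$. Hence

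$$\phi(t)=\sum_{\alpha\in\Lambda}L_\alpha(t)\phi(t_\alpha)+O(\delta)$$

on the cell, and we take the span of the vectors $\phi(t_\alpha)\in U$. $\square$

For linear cuts, the dimension $\tau$ gives the complete answer.

**Theorem 3** *For all data, $N_s(\epsilon)=\Omega(\epsilon^{-(\rho-s+1)/2})$. In particular, $N_1(\epsilon)=\Theta(\epsilon^{-(k-1-\tau)/2})$.*

**Proof:** We may assume $\rho\ge1$. Near a point where the Hessian has rank $\rho$, choose a compact $\rho$-dimensional disc $X\subset B_0$ on which $\|\nabla f(y)-\nabla f(y')\|\ge c\|y-y'\|$. The gap in lemma 2 is bounded below on $X$.

Take an $\epsilon$-accurate set of $N$ cuts and let $\delta=\sqrt\epsilon$. In the unit sphere of each cut, choose a $\delta$-net with $O(\delta^{1-s})$ points. By lemma 2, each $y\in X$ has a minimum eigenvector $u$ within $O(\delta)$ of a net point. Since $\partial_if(y)=-u^TA_iu$, the points assigned to one net point form a set of diameter $O(\delta)$. Thus $N\delta^{1-s}\ge c\delta^{-\rho}$. The matching upper bound for $s=1$ is theorem 2. $\square$

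For $s>1$ there is a gap between these bounds. A cut might be accurate on a curved or disconnected region much larger than the cells in theorem 2. The next two sections exclude this for generic data.

## 4 The volume served by one subspace

We first study a model in which the eigenvector is replaced by the vector of monomials $\nu(x)=(x^\alpha)_{|\alpha|\le s}$ in $\rho\ge1$ variables. Let $\mathcal Q$ be the compact set of real orthogonal projectors of nullity $s$ on the space containing $\nu(x)$. Write $\gamma=\gamma(\rho,s)$ and

$$E(Q,\delta)=\{x\in[-\tfrac12,\tfrac12]^\rho:\|Q\nu(x)\|\le\delta\},\qquad Q\in\mathcal Q.$$

We need a bound on the volume of this set that is uniform in $Q$, and we obtain it through complex variables.

Let $\mathfrak a$ be the ideal generated by the components of a holomorphic map $F$ in the ring $\mathcal O$ of germs at a point of $\mathbb C^\rho$. Its *colength* is $\dim\mathcal O/\mathfrak a$. Its *log canonical threshold* $\operatorname{lct}(\mathfrak a)$ is the supremum of the $\kappa$ for which $\|F\|^{-2\kappa}$ is integrable near the point. We use three known results.

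**Theorem 4**

1. [7, proof of theorem 1.1] *For every proper ideal $\mathfrak a$ of finite colength, there is a monomial ideal $\mathfrak b$ of the same colength with $\operatorname{lct}(\mathfrak b)\le\operatorname{lct}(\mathfrak a)$.*
2. [13] *For such a monomial ideal, $\operatorname{lct}(\mathfrak b)=\min\{\sum w_i:w\ge0,\ w^T\alpha\ge1\text{ whenever }z^\alpha\in\mathfrak b\}$.*
3. [8, theorem 0.2] *Let plurisubharmonic functions $\varphi_j$ converge to $\varphi$ in $L^1_{\rm loc}$. Let $Z$ be compact, and suppose $e^{-2\kappa'\varphi}$ is integrable near $Z$. If $0<\kappa<\kappa'$ then $e^{-2\kappa\varphi_j}\to e^{-2\kappa\varphi}$ in $L^1$ on a neighborhood of $Z$.*

Part 2 is the linear programming dual of Howald's Newton polyhedron formula. Parts 1 and 2 show that every ideal of colength at most $s$ has threshold at least $\gamma$, since a vector $w$ feasible in part 2 has $\#\Lambda(w)\le s$.

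**Lemma 4** *Let $0<\kappa<\gamma$ and let $Z\subset\mathbb C^\rho$ be a closed ball. The set $\{z\in Z:\|Q\nu(z)\|\le\delta\}$ has $2\rho$-dimensional volume $O(\delta^{2\kappa})$, uniformly in $Q\in\mathcal Q$.*

**Proof:** At any point, let $\mathfrak a$ be generated by the components of $Q\nu$, and let $\mathfrak m$ be the maximal ideal. These components span a subspace of codimension $s$ among the polynomials of degree at most $s$. So $\mathfrak a+\mathfrak m^{s+1}$ has colength at most $s$. Two consecutive ideals in the chain $\mathfrak a+\mathfrak m^j$, $j=0,\dots,s+1$, must then coincide, and Nakayama's lemma gives $\mathfrak m^s\subseteq\mathfrak a$. Thus $\mathfrak a$ has colength at most $s$ and threshold at least $\gamma$.

If $Q_j\to Q$, the plurisubharmonic functions $\log\|Q_j\nu\|$ are locally uniformly bounded above and converge pointwise to $\log\|Q\nu\|\not\equiv-\infty$. By the compactness theorem for subharmonic functions, they converge in $L^1_{\rm loc}$. Part 3 of theorem 4 shows that $\int_Z\|Q\nu\|^{-2\kappa}$ is finite and continuous on $\mathcal Q$, hence bounded. Markov's inequality completes the proof. $\square$

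**Lemma 5** *For every $\kappa<\gamma$, we have $\operatorname{vol}E(Q,\delta)=O(\delta^\kappa)$, uniformly in $Q\in\mathcal Q$.*

**Proof:** Fix $m\ge2$ and $0<\kappa'<\gamma$; constants may depend on both. Let $\mu=\operatorname{vol}E(Q,\delta)$. By theorem 1 and the area formula, there are a map $\phi:(0,1)^\rho\to E(Q,\delta)$ with derivatives up to order $m$ bounded by $K$, and a point $t^0$, such that $|\det\phi'(t^0)|\ge c\mu$.

Let $\psi$ be the Taylor polynomial of $\phi$ of degree $m-1$ at $t^0$, and let $\sigma=\delta^{1/m}<1/2$. Some cube of side $\sigma$ with vertex $t^0$ lies in $(0,1)^\rho$. On this cube $\psi=\phi+O(\delta)$, so $\|Q\nu(\psi)\|\le K\delta$.

The polynomial map $Q\nu(\psi)$ has degree at most $sm$. After rescaling by $\sigma$, equivalence of norms on such polynomials gives $\|Q\nu(\psi)\|\le K\delta$ on the complex polydisc $\Delta$ with center $t^0$ and radius $\sigma$. The set $\psi(\Delta)$ lies in a fixed ball, so its volume is $O(\delta^{2\kappa'})$ by lemma 4.

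By Bézout's theorem, almost every point has at most $m^\rho$ preimages under $\psi$. The mean value inequality for $|\det\psi'|^2$ and the area formula give

$$(\pi\sigma^2)^\rho(c\mu)^2\le\int_\Delta|\det\psi'|^2\le m^\rho\operatorname{vol}\psi(\Delta)\le K\delta^{2\kappa'}.$$

Hence $\mu\le K\delta^{\kappa'-\rho/m}$. Choose $\kappa'$ and $m$ with $\kappa'-\rho/m\ge\kappa$. $\square$

Semialgebraicity lets us reduce the loss in the exponent to a logarithm.

**Theorem 5** *Uniformly in $Q\in\mathcal Q$, we have $\operatorname{vol}E(Q,\delta)=O(\delta^\gamma\log^{\rho-1}(1/\delta))$. If $s=2$, the logarithm can be omitted.*

**Proof:** For a semialgebraic subset $E$ of a unit cube in $\mathbb R^j$, define $\beta(E)$ recursively. If $j=1$, it is the length of $E$. If $j>1$, let $E^h\subset\mathbb R^{j-1}$ be the set of points whose fiber in $E$ has length at least $h$, and put

$$\beta(E)=\sup_{0<h\le1}h\,\beta(E^h).$$

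By induction, $\beta(E)\le\operatorname{vol}E$. Also by induction, if $\beta(E)\le t$ with $0<t\le1$, then

$$\operatorname{vol}E\le t\,(1+\log(1/t))^{j-1}.\tag{2}$$

The inductive step is

$$\operatorname{vol}E=\int_0^1\operatorname{vol}E^h\,dh\le t+\int_t^1\frac th\,(1+\log(1/t))^{j-2}\,dh.$$

In a semialgebraic family of subsets of an interval, length is a semialgebraic function of the parameters, by cell decomposition. Suprema preserve semialgebraicity. Therefore $b(\delta)=\sup_Q\beta(E(Q,\delta))$ is semialgebraic. As $\delta\to0$, it is either eventually zero or asymptotic to a multiple of a power of $\delta$. Lemma 5 forces that power to be at least $\gamma$. So $b(\delta)=O(\delta^\gamma)$, and (2) gives the first claim.

Now let $s=2$, so $\gamma=\rho-1/2$, and suppose $E=E(Q,\delta)$ is nonempty. View the range of $Q$ as a space $W$ of quadratic polynomials, of codimension two. Its unit elements are bounded by $\delta$ on $E$. The space $W$ contains $\rho-1$ orthonormal affine functions. Every unit combination of them is small somewhere on the cube, so its linear part has norm at least $c$. Hence there are orthonormal coordinates $(t,x')$ in which $x'$ is confined on $E$ to a ball of radius $O(\delta)$ in $\mathbb R^{\rho-1}$. The space $W$ also contains a unit polynomial in $t$ alone, which confines $t$ to a set of length $O(\sqrt\delta)$. $\square$

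## 5 The number of cuts for generic data

### 5.1 Generic data

After a change of variables, assumption 1 says that $A_k=I$. We consider two classes of such data.

- **Regions:** $k\ge2$, and $C,A_1,\dots,A_{k-1}$ are free. Put $p=k-1$.
- **Cones:** $k\ge3$, $C=0$, and $A_1,\dots,A_{k-1}$ are free. Put $p=k-2$.

A property is *generic* if it holds outside a closed semialgebraic set of measure zero in the space of free matrices. This set may depend on $s$ and $B$.

Fix $y^0\in B$ with $y^0_{k-1}\ne0$, and vary only the first $p$ coordinates:

$$M(x)=S(y^0+(x,0))=M_0+\sum_{i=1}^px_iM_i.$$

In both classes, the map from the free matrices to $M=(M_0,\dots,M_p)$ is an affine bijection. We may therefore treat $M$ as the data and assume that $M_0$ has distinct eigenvalues. Near $x=0$ there is then an analytic minimum eigenvector $u(x)$, unique up to sign.

The Hessian of $f$ annihilates $\hat y$, and for cones it also annihilates $y$. So $\rho\le p$. If $n\ge k$, the vectors $u(0),M_1u(0),\dots,M_pu(0)$ are generically independent, and lemma 1 gives $\rho=p$. In §5 and §6 we assume $n\ge k$ and write $\rho$ for $p$.

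### 5.2 Linear relations among nearby eigenvectors

We show that an approximate relation among $s+1$ eigenvectors forces the same relation among the vectors $\nu(x)$. The proof counts limits of such relations, an idea used for $k$-regular maps in [6]. Here we cannot perturb $u$ freely, because it must remain the eigenvector of an affine pencil.

Let $\mathcal P$ be the space of real polynomials of degree at most $s$. A functional $\ell\in\mathcal P^*$ acts on a smooth germ at $0$ through its Taylor polynomial, and on vector-valued germs componentwise. Put $\|\ell\|=\|\ell(\nu)\|$. For a germ $g$, define $g\ell\in\mathcal P^*$ by $(g\ell)(h)=\ell(gh)$, and let

$$\mathcal D(\ell)=\{g\ell:g(0)=0\}.$$

The *order* of $\ell\ne0$ is the largest $|\alpha|$ with $\ell(x^\alpha)\ne0$. Every nonzero element of $\mathcal D(\ell)$ has smaller order than $\ell$.

Let $\Sigma\subset\mathcal P^*$ be the set of limits of functionals $h\mapsto\sum_{j=0}^sa_jh(x^j)$ along sequences in which all the nodes $x^j$ tend to $0$. The coefficients need not stay bounded. If such a sequence has limit $\ell$, then

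$$\sum_{j=0}^sa_jg(x^j)\to\ell(g)\quad\text{for every smooth germ }g.\tag{3}$$

To see this, replace $g$ by its Kergin interpolant [15, 18]. This is an element of $\mathcal P$ that agrees with $g$ at the nodes and converges to the Taylor polynomial as the nodes tend to $0$.

**Lemma 6** *The set $\Sigma$ is a semialgebraic cone of dimension at most $s(\rho+1)$. For nonzero $\ell\in\Sigma$, we have $\mathcal D(\ell)\subset\Sigma$ and $\dim\mathcal D(\ell)\le s$.*

**Proof:** Translating the nodes by $-x^0$ does not change the limit, so we may take $x^0=0$. We may also take the nodes distinct, by merging equal nodes and adding nodes with coefficient zero. The resulting tuples $(x^1,\dots,x^s,\text{functional})$ form a semialgebraic set $T$ of dimension at most $s\rho+s+1$. The slice of $\operatorname{cl}(T)$ where all nodes vanish is $\{0\}\times\Sigma$. It lies in $\operatorname{cl}(T)\setminus T$, which has smaller dimension than $T$.

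Replacing $a_j$ by $a_jg(x^j)$ and using (3) shows that $g\ell\in\Sigma$. Also by (3), the matrix $(\ell(x^{\alpha+\beta}))_{|\alpha|,|\beta|\le s}$ is a limit of matrices of rank at most $s+1$. So the space of all $g\ell$ has dimension at most $s+1$. Its subspace $\mathcal D(\ell)$ does not contain $\ell$. $\square$

**Lemma 7** *Let $n\ge s(\rho+2)$. For generic $M$, there are $c>0$ and a neighborhood $X$ of $0$ such that*

$$\Big\|\sum_{j=0}^sa_ju(x^j)\Big\|\ge c\,\Big\|\sum_{j=0}^sa_j\nu(x^j)\Big\|\qquad\text{for all }x^j\in X,\ a_j\in\mathbb R.\tag{4}$$

**Proof:** Suppose that no such $c$ and $X$ exist. Normalize a sequence of violations and pass to a convergent subsequence. By (3), we obtain a nonzero $\ell\in\Sigma$ with $\ell(u)=0$. Choose one of least order, with norm one. By lemma 6,

$$\ell(u)=0,\qquad\text{and }\eta\mapsto\eta(u)\text{ is injective on }\mathcal D(\ell).\tag{5}$$

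The pairs $(M,\ell)$ satisfying (5), with $\ell\in\Sigma$ and $\|\ell\|=1$, form a semialgebraic set. We bound its dimension by fixing $\ell$ and differentiating $M\mapsto\ell(u)$ at a point where (5) holds.

Since $u(0)\ne0$, the order of $\ell$ is positive. Take $\alpha$ of largest degree with $\ell(x^\alpha)\ne0$. Then $x^\alpha\ell$ is a nonzero multiple of evaluation at $0$. So there are an index $i$ and a polynomial $h$ with

$$\ell(x_ihg)=g(0)\quad\text{for all germs }g.$$

Let $W=\{\eta(u):\eta\in\mathcal D(\ell)\}$. This space has dimension at most $s$. It contains $u(0)$, and since $\ell(u)=0$ it contains $\ell(gu)$ for every $g$. By the injectivity in (5), there is a vector $v$ with $v^T\eta(u)=\eta(h)$ for all $\eta\in\mathcal D(\ell)$.

For $z\in W^\perp$, perturb $M_i$ in the direction $zv^T+vz^T$. With $G(x)=(M(x)-\lambda_{\min}(M(x))I)^+$, the derivative of the eigenvector is

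$$\dot u=-x_i\,(v^Tu)\,Gz-x_i\,(z^Tu)\,Gv.$$

The functional $\ell$ annihilates the second term, because $z^T\ell(gu)=0$ for all $g$. For a component $g$ of $Gz$, we have $x_ig\ell\in\mathcal D(\ell)$, and so

$$\ell(x_ig\,v^Tu)=v^T(x_ig\ell)(u)=(x_ig\ell)(h)=g(0).$$

Thus $\ell(\dot u)=-G(0)z$. The matrix $G(0)$ is injective on $u(0)^\perp\supseteq W^\perp$, so the derivative of $M\mapsto\ell(u)$ has rank at least $n-s$.

For each $\ell$, the data satisfying (5) therefore have codimension at least $n-s$. The unit functionals in $\Sigma$ form a set of dimension at most $s(\rho+1)-1$, which is less than $n-s$. Hence the data satisfying (5) for some such $\ell$ form a semialgebraic set of positive codimension. $\square$

### 5.3 The exact exponent

**Theorem 6** *Consider generic regions with $n\ge s(k+1)$ and $\rho=k-1$, or generic cones with $n\ge sk$ and $\rho=k-2$. For small $\epsilon$,*

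$$c\,\frac{\epsilon^{-\gamma(\rho,s)/2}}{\log^{\rho-1}(1/\epsilon)}\ \le\ N_s(\epsilon)\ \le\ K\epsilon^{-\gamma(\rho,s)/2}.$$

*If $s\le2$ or $\rho=1$, then $N_s(\epsilon)=\Theta(\epsilon^{-\gamma(\rho,s)/2})$.*

**Proof:** The upper bound is theorem 2. For the lower bound, choose a closed cube $X\subseteq[-\frac12,\frac12]^\rho$ about $0$ such that (4) holds on $X$, the points $y^0+(x,0)$ lie in $B$, and the smallest eigenvalue is simple with gap at least $\theta>0$. Let $\delta=\sqrt{\epsilon/\theta}$. By lemma 2, the compact sets

$$X_V=\{x\in X:\operatorname{dist}(u(x),V)\le\delta\}\tag{6}$$

cover $X$ as $V$ runs over any $\epsilon$-accurate set of cuts.

Fix $V$ with $X_V$ nonempty, and let $P$ be the orthogonal projector onto $V$. The vectors $Pu(x)$, $x\in X_V$, span a space of dimension $t\le s$. Choose $x^1,\dots,x^t\in X_V$ to maximize the volume of the parallelepiped spanned by the $Pu(x^j)$. By Cramer's rule, each $x\in X_V$ satisfies $Pu(x)=\sum_ja_jPu(x^j)$ with $|a_j|\le1$. Consequently

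$$\Big\|u(x)-\sum_{j=1}^ta_ju(x^j)\Big\|\le(s+1)\delta.$$

By (4), $\nu(x)$ is within $K\delta$ of the span of the $\nu(x^j)$. Choose $Q\in\mathcal Q$ whose nullspace contains this span. Then $X_V\subseteq E(Q,K\delta)$, and theorem 5 gives

$$\operatorname{vol}X_V\le K\delta^\gamma\log^{\rho-1}(1/\delta)$$

uniformly in $V$. Comparing with $\operatorname{vol}X$ proves the lower bound. The logarithm is absent for $s=2$ by theorem 5, and for $s=1$ by theorem 3. $\square$

## 6 Cuts generated at a single point

Call a cut *spectral* if it is spanned by $s$ eigenvectors of one matrix $S(y)$ that is not a multiple of $I$. Any $y\in\mathbb R^k$ and any choice of eigenvectors is allowed. This includes the usual choice of the $s$ most negative eigenvalues.

**Theorem 7** *For generic regions or cones with $n\ge s+k$, the least size of an $\epsilon$-accurate set of spectral cuts of order $s$ is $\Theta(\epsilon^{-\rho/2})$.*

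**Proof:** For the upper bound, take the linear cuts of theorem 2 and add $s-1$ further eigenvectors of the same matrix to each. That matrix is not scalar: otherwise, by the definition of $B_0$, all nearby slack matrices would be scalar, giving $\rho=0$.

Let $\mathcal E$ be the set of $s$-dimensional subspaces invariant under $\sum_{i=0}^\rho a_iM_i$ for some unit vector $a$. It is compact and contains all spectral cuts. We claim that, generically,

$$\text{no }V\in\mathcal E\text{ contains both }u(0)\text{ and }u'(0)h\text{ with }h\ne0.\tag{7}$$

The exceptional data form a semialgebraic set, so it suffices to prove the claim for each fixed $M_0$ with distinct eigenvalues. Work in its eigenbasis, with $u(0)=e_1$.

If $a_1=\dots=a_\rho=0$, then $V$ is one of finitely many coordinate subspaces. The $j$th component of $u'(0)h$, for $j>1$, is a nonzero multiple of $\sum_ih_i(M_i)_{j1}$. A failure of (7) therefore makes an $(n-s)\times\rho$ matrix of free entries have rank less than $\rho$. This does not happen generically.

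For any other $a$, invariance of $V$ imposes $s(n-s)$ independent affine equations on $(M_1,\dots,M_\rho)$. The vector $a$ has $\rho$ parameters, and a subspace containing $e_1$ has $(s-1)(n-s)$. The data for which such a subspace is invariant have codimension at least $n-s-\rho\ge1$. This proves (7).

It follows that there are a neighborhood $X$ of $0$ and $c>0$ with

$$\operatorname{dist}(u(x),V)+\operatorname{dist}(u(x'),V)\ge c\|x-x'\|\qquad\text{for }x,x'\in X,\ V\in\mathcal E.$$

Otherwise, take violations with $x,x'\to0$ and $c\to0$. Along a subsequence, $V$ and $(x-x')/\|x-x'\|$ converge, and their limits contradict (7).

After shrinking $X$, the sets (6) again cover $X$ by lemma 2. Each has diameter $O(\sqrt\epsilon)$, so $\Omega(\epsilon^{-\rho/2})$ of them are needed. $\square$

## 7 Examples

### 7.1 Three variables

Take a generic region with $k=3$ and $n\ge4s$, so $\rho=2$. The table gives $\gamma(2,s)$ and the exponent of $1/\epsilon$ in the number of cuts.

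| Order $s$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\gamma(2,s)$ | 2 | 3/2 | 1 | 1 | 5/6 | 2/3 |
| Best cuts | 1 | 3/4 | 1/2 | 1/2 | 5/12 | 1/3 |
| Spectral cuts | 1 | 1 | 1 | 1 | 1 | 1 |

Lemma 3 gives the first three columns. For the others, assume $w_1\le w_2$. If $w_1+w_2<1$, then $\Lambda(w)$ contains the five points $(0,0),(1,0),(0,1),(2,0),(1,1)$. If it contains no others, then $w\ge(1/3,1/2)$. If $w_1+w_2<2/3$, it also contains $(3,0)$ and $(2,1)$. The weights $(1/3,1/2)$ and $(1/3,1/3)$ attain the last two values.

A larger order therefore need not improve the exponent: orders three and four have the same one.

### 7.2 A cone of tangents

The cone of tangents in [16, §7.2] consists of the $d\in\mathbb R^k$ for which $\operatorname{Diag}(d)$ is positive semidefinite on $e^\perp$, where $e$ is the vector of ones. Its matrices have size $r=k-1$. Assume $k\ge3$.

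At $d=-e_1/2$ the smallest eigenvalue is simple, with eigenvector proportional to $v=e_1-e/k$. No entry of $v$ vanishes, so $h\mapsto\operatorname{Diag}(h)v$ is onto. Lemma 1 gives $\rho=r-1$, the largest possible value, and so $\tau=1$. By theorem 3, $\Omega(\epsilon^{-(r-s)/2})$ cuts of order $s$ are needed.

This many cuts suffice for any constraint of size $r$. Fix a subspace $V_0$ of dimension $s-1$, and use the cuts $V_0+\mathbb Rv$ as $v$ runs over a $\sqrt\epsilon$-net of the unit sphere of $V_0^\perp$. By lemma 2 their error is $O(\epsilon)$. Thus the lower bound of theorem 3 can be attained. Applied to a generic region with $n=k$ and $s=2$, the same construction shows that theorem 6 needs some lower bound on the matrix size.

## 8 Conclusions

The dimension of the tangent space of a random cut determines the order of the number of linear cuts needed to approximate the cone of tangents. For cuts of order $s$, the best exponent lies between $(\rho-s+1)/2$ and $\gamma(\rho,s)/2$. It equals the upper value for generic data with $n\ge s(\rho+2)$. On such data, grouping eigenvectors from different points attains this exponent, while grouping eigenvectors from one point leaves the exponent of linear cuts unchanged.

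We have not determined whether the logarithm in theorem 6 is needed when $s\ge3$ and $\rho\ge2$. The generic exponent for $s\ge2$ in the range $\rho+1<n<s(\rho+2)$ also remains open.

## References

[1] A. A. Ahmadi, S. Dash, and G. Hall. Optimization over structured subsets of positive semidefinite matrices via column generation. *Discrete Optimization*, 24:129–151, 2017.

[2] G. Blekherman, S. S. Dey, M. Molinaro, and S. Sun. Sparse PSD approximation of the PSD cone. arXiv:2002.02988, 2020.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

[4] A. Bonito, A. Cohen, R. DeVore, D. Guignard, P. Jantsch, and G. Petrova. Nonlinear methods for model reduction. arXiv:2005.02565, 2020.

[5] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

[6] J. Buczyński, T. Januszkiewicz, J. Jelisiejew, and M. Michałek. Constructions of $k$-regular maps using finite local schemes. *Journal of the European Mathematical Society*, 21:1775–1808, 2019.

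[7] T. de Fernex, L. Ein, and M. Mustață. Multiplicities and log canonical threshold. *Journal of Algebraic Geometry*, 13:603–615, 2004.

[8] J.-P. Demailly and J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Annales Scientifiques de l'École Normale Supérieure*, 34:525–556, 2001.

[9] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[10] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.

[11] M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque*, 145–146:225–240, 1987.

[12] C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM Journal on Optimization*, 10(3):673–696, 2000.

[13] J. A. Howald. Multiplier ideals of monomial ideals. *Transactions of the American Mathematical Society*, 353:2665–2671, 2001.

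[14] G. K. Kamenev. On the approximation properties of nonsmooth convex disks. *Computational Mathematics and Mathematical Physics*, 40(10), 2000.

[15] P. Kergin. A natural interpolation of $C^K$ functions. *Journal of Approximation Theory*, 29:278–293, 1980.

[16] K. Krishnan and J. E. Mitchell. Properties of a cutting plane method for semidefinite programming. Technical report, May 2003.

[17] D. Li, M. Mukhopadhyay, and D. B. Dunson. Efficient manifold and subspace approximations with spherelets. arXiv:1706.08263, 2017.

[18] C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain Journal of Mathematics*, 10:485–497, 1980.

[19] M. R. Oskoorouchi and J.-L. Goffin. The analytic center cutting plane method with semidefinite cuts. *SIAM Journal on Optimization*, 13(4):1029–1053, 2003.

[20] J. Pila and A. J. Wilkie. The rational points of a definable set. *Duke Mathematical Journal*, 133:591–616, 2006.

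[21] P. Sirković and D. Kressner. Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems. *SIAM Journal on Matrix Analysis and Applications*, 37:695–718, 2016.

[22] D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.

[23] V. N. Temlyakov. Nonlinear Kolmogorov widths. *Mathematical Notes*, 63:785–795, 1998.
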